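# Tractable Distributionally-Robust Optimization with Noisy Discrete Data: The Optimal Sample Overhead, Assuming Hardness of Noisy Parity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex stochastic programs with a finite uncertainty set $\Xi$, observed through known noise with finitely many outputs, are studied. We ask how many samples are lost by insisting on a *tractable* method, i.e., one that runs in time polynomial in the problem size, including $|\Xi|$. A tractable distributionally-robust optimization is shown to match the out-of-sample certificate that any valid method obtains from $N_0$ samples. Up to logarithmic factors, it uses $N_0\min\{1+\kappa N_0,|\Xi|\}$ samples, where $\kappa$ is an explicit measure of the information leaked through the noise. Assuming subexponential hardness of learning parity with noise, this bound is optimal among all tractable methods, up to arbitrarily small powers and in the worst case over programs and noise distributions. The lower bound holds for linear programming and for least-squares regression over a box. In particular, under this assumption, tractability squares the worst-case number of samples needed from locally private data with privacy budget $\ln 3$.

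## I. Introduction

We study the stochastic program $\min_{x\in\mathbb X}\mathbb E^{\mathbb P}[h(x,\xi)]$, where the cost is convex in $x\in\mathbb R^n$ and $\xi$ has an unknown distribution $\mathbb P$ on a finite set $\Xi$. Each of $N$ samples is seen only after passing through a known noise distribution $\mathbb O$, such as a privacy mechanism. The task is to return a decision together with a *certificate*, i.e., a high-confidence upper bound on its true cost. Distributionally-robust optimization provides both, by minimizing the largest expected cost over an ambiguity set of plausible distributions [1].

For noisy data, Farokhi [2] proposed the set of distributions whose noisy version is close to the empirical distribution in total variation. The resulting problem has a convex reformulation of polynomial size, and it is consistent when the noise is uniformly diagonally dominant. Its radius is at least $\sqrt{|\Xi|/N}$, so the set excludes nothing until $N>|\Xi|$. Hsieh and Gan [3] use a Wasserstein ball instead, with a radius that suffers from the curse of dimensionality. Van Parys [4] shows that smoothed relative-entropy sets are essentially least conservative in a large-deviation limit. These results do not compare a tractable formulation with the best possible method at a finite sample size.

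For evaluating one fixed decision, tractability is free: convex programming gives a nearly minimax estimate [5]. For choosing a decision, the sample complexity is known up to polynomial factors when running time is ignored [6]. Since our program is convex and its scenarios can be enumerated, one might expect tractability to be free here too. We show that, under a standard hardness assumption, it is not, and we determine its price.

- **Upper bound (Theorems 2 and 3).** Suppose that some method, however slow, gives certificates that are valid for all distributions and certifies a cost $\bar J$ at $\mathbb P$ from $N_0$ samples. Then one tractable formulation certifies $\bar J$ from
$$N=\tilde O\big(N_0\min\{1+\kappa N_0,\ |\Xi|\}\big)\tag{1}$$
samples. No invertibility of the noise is needed. Under $\epsilon$-local differential privacy, $\kappa\le(e^{\epsilon/2}-1)^2$. Hence $O(N_0^2\ln|\Xi|)$ samples suffice at any fixed privacy budget and confidence level.

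- **Lower bound (Theorem 4).** Assume that parity with constant noise in dimension $\lambda$ cannot be learned in time $2^{O(\sqrt\lambda)}$. Then no tractable method improves (1) by a polynomial factor on all instances. This holds even if no certificate is required and the slow method is accurate at every distribution.

The lower bound is the main contribution. Gaps between statistical and computational sample complexity are known for non-convex problems and cryptographic concept classes [7], [8], [9]. Here the cost can be linear, the feasible set is a box, and the method may enumerate all scenarios. The gap is created by the noise.

Several ingredients are borrowed. Likelihood-based ambiguity sets were used for noiseless data in [10]. Our concentration bound uses sparse approximation of mixtures in the manner of Li and Barron [11]. For bounded likelihood ratios, the rate $\sqrt{\ln|\Xi|/N}$ of the maximum likelihood estimator is known [12], [13]. Our bound needs no such restriction and has the dependence on the noise that (1) requires. The hard noise distribution is a variant of Hadamard response [14]. The reduction uses Gaussian cloning and rotation [15], [16], and encodings of dense equations as sparse ones [17], [18].

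Section II formulates the problem. Section III proves the upper bound, and Section IV gives the convex reformulation. Section V proves the lower bound, and Section VI concludes. Two technical lemmas are proved in the appendix.

## Notation

We write $[k]=\{1,\dots,k\}$, and $\Delta(\Xi)$ for the set of distributions on $\Xi$. The squared Hellinger distance is $\mathrm d_{\rm H}^2(\mathbb P_1,\mathbb P_2)=\frac12\sum_\xi(\sqrt{\mathbb P_1(\xi)}-\sqrt{\mathbb P_2(\xi)})^2$. It is convex in each argument, and it bounds the total variation distance between products:
$$\mathrm d_{\rm TV}(\mathbb P_1^N,\mathbb P_2^N)^2\le 2N\,\mathrm d^2_{\rm H}(\mathbb P_1,\mathbb P_2).\tag{2}$$
For $\tau\in\{\pm1\}^d$ and $S\subseteq[d]$, let $\tau^S=\prod_{i\in S}\tau_i$ and $\bar\tau=\frac1d\sum_i\tau_i$. The inner product over the binary field $\mathbb F_2$ is $\langle\cdot,\cdot\rangle$. The symbol $\tilde O$ hides logarithmic factors.

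## II. Data-Driven Programming with Noisy Samples

Throughout, $\Xi$ and $\Xi'$ are finite, $|\Xi|\ge2$, the set $\mathbb X\subset\mathbb R^n$ is nonempty, compact and convex, and every $h(\cdot,\xi)$ is convex and continuous. For $\mathbb Q\in\Delta(\Xi)$, define
$$J(x,\mathbb Q)=\mathbb E^{\mathbb Q}[h(x,\xi)],\qquad J^\star(\mathbb Q)=\min_{x\in\mathbb X}J(x,\mathbb Q).$$
The noise is a known conditional distribution $\mathbb O(\cdot|\xi)\in\Delta(\Xi')$. The noisy version of $\mathbb Q$ is $\mathbb Q'(\xi')=\sum_\xi\mathbb O(\xi'|\xi)\mathbb Q(\xi)$. The data $\xi'_1,\dots,\xi'_N$ are drawn independently from $\mathbb P'$.

**Definition II.1 (Validity).** A *method* is a possibly randomized map from the data to a decision $\hat x\in\mathbb X$ and a certificate $\hat J\in\mathbb R$. It is *$\alpha$-valid* if, for every $\mathbb P\in\Delta(\Xi)$, we have $J(\hat x,\mathbb P)\le\hat J$ with probability at least $1-\alpha$.

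**Definition II.2 (Tractability).** A method is *tractable* if it is a randomized algorithm that receives the program, the full table $\mathbb O$ and the data, and runs in time polynomial in the size of this input.

A tractable method may therefore solve convex programs with one constraint per scenario, as in [2]. The noise enters our upper bound through its *leakage*
$$\kappa=\sum_{\xi'\in\Xi'}\omega(\xi'),\qquad \omega(\xi')=\Big(\sqrt{\max_\xi\mathbb O(\xi'|\xi)}-\sqrt{\min_\xi\mathbb O(\xi'|\xi)}\Big)^2 .$$

**Remark II.1 (Size of the Leakage).** We always have $\kappa\le\sum_{\xi'}\max_\xi\mathbb O(\xi'|\xi)\le\min\{|\Xi|,|\Xi'|\}$. The noise is *$\epsilon$-locally differentially private*, or *$\epsilon$-private* for short, if $\mathbb O(\xi'|\xi)\le e^\epsilon\,\mathbb O(\xi'|\bar\xi)$ for all $\xi',\xi,\bar\xi$. In that case
$$\kappa\le(e^{\epsilon/2}-1)^2\sum_{\xi'}\min_\xi\mathbb O(\xi'|\xi)\le(e^{\epsilon/2}-1)^2 .$$

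## III. Concentration Bounds on the Likelihood of Noisy Data

Let $\ell_N(\mathbb Q)=\frac1N\sum_{i=1}^N\ln\mathbb Q'(\xi'_i)$ and $M_s=\binom{|\Xi|+s-1}{s}$. For $\alpha\in(0,1)$, define the radius
$$\varepsilon_N=\min_{s\in\{1,2,\dots\}}\Big\{\frac{2\kappa}{s}+\frac{4\ln M_s+6\ln(2/\alpha)}{N}\Big\}.\tag{3}$$

**Theorem 1.** *For every $\mathbb P$, with probability at least $1-\alpha$,*
$$\ell_N(\mathbb Q)-\ell_N(\mathbb P)\le\varepsilon_N-\tfrac13\,\mathrm d_{\rm H}^2(\mathbb P',\mathbb Q')\qquad\text{for all }\mathbb Q\in\Delta(\Xi).$$

*Proof.* Let $s$ attain the minimum in (3). There are $M_s$ distributions $\mathbb S\in\Delta(\Xi)$ whose probabilities are multiples of $1/s$. For each of them, the mean of $\sqrt{(\mathbb P'+\mathbb S')/(2\mathbb P')}$ under $\mathbb P'$ is $1-\mathrm d_{\rm H}^2(\mathbb P',(\mathbb P'+\mathbb S')/2)$. Apply Markov's inequality to the product over the samples and take a union bound. With probability at least $1-\alpha/2$, all these $\mathbb S$ satisfy
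$$\frac1N\sum_i\ln\frac{\mathbb P'(\xi_i')+\mathbb S'(\xi_i')}{2\mathbb P'(\xi_i')}\le-2\,\mathrm d_{\rm H}^2\Big(\mathbb P',\frac{\mathbb P'+\mathbb S'}2\Big)+\frac2N\ln\frac{2M_s}\alpha.\tag{4}$$
The mean of $1+\omega/(s\mathbb P')$ under $\mathbb P'$ is at most $1+\kappa/s$. By the same argument, with probability at least $1-\alpha/2$,
$$\frac1N\sum_i\ln\Big(1+\frac{\omega(\xi_i')}{s\,\mathbb P'(\xi_i')}\Big)\le\frac\kappa s+\frac1N\ln\frac2\alpha.\tag{5}$$

Suppose that (4) and (5) hold, and fix $\mathbb Q$. Let $\mathbb S$ be the empirical distribution of $s$ independent draws from $\mathbb Q$. Expectations below are over $\mathbb S$ only. Fix an observed symbol $\xi'$ and put $p=\mathbb P'(\xi')>0$, $q=\mathbb Q'(\xi')$ and $U=p+\mathbb S'(\xi')$.

A random variable in $[a,b]\subset[0,\infty)$ with mean $q$ has variance at most $(b-q)(q-a)\le q(\sqrt b-\sqrt a)^2$. Hence $\operatorname{Var}U\le q\,\omega(\xi')/s$. Since $U\ge p$ and $\mathbb EU=p+q$,
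$$\mathbb E[U]\,\mathbb E[1/U]=1+\mathbb E\Big[\frac{(U-\mathbb EU)^2}{U\,\mathbb EU}\Big]\le1+\frac{\omega(\xi')}{sp}.$$
Jensen's inequality gives $-\ln\mathbb E[1/U]\le\mathbb E\ln U$. Therefore
$$\frac12\ln\frac qp\le\ln\frac{p+q}{2p}\le\mathbb E\ln\frac U{2p}+\ln\Big(1+\frac{\omega(\xi')}{sp}\Big).$$
Average this over the samples and use (4), (5) and the convexity of $\mathrm d_{\rm H}^2$. The result is
$$\ell_N(\mathbb Q)-\ell_N(\mathbb P)\le\varepsilon_N-4\,\mathrm d_{\rm H}^2\big(\mathbb P',(\mathbb P'+\mathbb Q')/2\big).$$
Finally, $|\sqrt{(p+q)/2}-\sqrt p|\ge|\sqrt q-\sqrt p|/(2+\sqrt2)$ for all $p,q\ge0$, and $(2+\sqrt2)^2<12$. ∎

Let $\hat{\mathbb Q}$ be any distribution with $\ell_N(\hat{\mathbb Q})\ge\max_{\mathbb Q}\ell_N(\mathbb Q)-\varepsilon_N$. Define
$$\hat{\mathcal P}_N=\{\mathbb Q\in\Delta(\Xi):\ell_N(\mathbb Q)\ge\ell_N(\hat{\mathbb Q})-\varepsilon_N\},\qquad \hat J_{\rm DRO}=\min_{x\in\mathbb X}\max_{\mathbb Q\in\hat{\mathcal P}_N}J(x,\mathbb Q),\tag{6}$$
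and let $\hat x_{\rm DRO}$ be a minimizer. The set $\hat{\mathcal P}_N$ is nonempty, compact and convex, and it does not depend on the cost.

**Corollary III.1.** *With probability at least $1-\alpha$,*
$$\mathbb P\in\hat{\mathcal P}_N\subseteq\{\mathbb Q:\mathrm d_{\rm H}^2(\mathbb P',\mathbb Q')\le9\varepsilon_N\}.$$

*Proof.* Theorem 1 applied to $\hat{\mathbb Q}$ gives $\mathbb P\in\hat{\mathcal P}_N$. Every $\mathbb Q\in\hat{\mathcal P}_N$ has $\ell_N(\mathbb Q)\ge\ell_N(\mathbb P)-2\varepsilon_N$, so Theorem 1 also gives the inclusion. ∎

**Theorem 2 (Out-of-Sample Performance).** *The method (6) is $\alpha$-valid. Moreover, fix $\mathbb P$ and $\bar J\in\mathbb R$. Suppose that some $\frac14$-valid method with $N_0\ge1$ samples returns $\hat J\le\bar J$ with probability at least $\frac34$ under $\mathbb P$. Let $s_0=1+\lfloor324\,\kappa N_0\rfloor$. If*
$$N\ge1000\,N_0\Big(\min\{s_0\ln|\Xi|,\ |\Xi|\ln(s_0+1)\}+\ln\frac2\alpha\Big),$$
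*then $J(\hat x_{\rm DRO},\mathbb P)\le\hat J_{\rm DRO}\le\bar J$ with probability at least $1-\alpha$.*

*Proof.* Validity follows from Corollary III.1.

For the second claim we use Le Cam's two-point argument. Let $\mathrm d^2_{\rm H}(\mathbb P',\mathbb Q')\le1/(9N_0)$. By (2), the laws of $N_0$ noisy samples under $\mathbb P$ and $\mathbb Q$ are at total variation distance less than $\frac12$. Under $\mathbb Q$, the competing method therefore has $\hat J\le\bar J$ with probability greater than $\frac14$. By validity, it also has $J^\star(\mathbb Q)\le\hat J$ with probability at least $\frac34$. These two events intersect, so $J^\star(\mathbb Q)\le\bar J$.

Now take $s=s_0$ in (3) and use $M_s\le\min\{|\Xi|^s,(s+1)^{|\Xi|}\}$. Each of the two terms is at most $1/(162N_0)$, so $9\varepsilon_N\le1/(9N_0)$. On the event in Corollary III.1, the minimax theorem [19] gives
$$J(\hat x_{\rm DRO},\mathbb P)\le\hat J_{\rm DRO}=\max_{\mathbb Q\in\hat{\mathcal P}_N}J^\star(\mathbb Q)\le\bar J.\qquad∎$$

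The method (6) uses neither $N_0$ nor $\bar J$. Its competitor may be tailored to the cost and even to $\mathbb P$, provided that it is valid for all distributions.

**Remark III.1 (Many Attributes).** Let $\Xi=\{\pm1\}^{n+1}$ and $h(x,\xi)=(\xi_{n+1}-\sum_{i\le n}x_i\xi_i)^2$ with $\|x\|_1\le1$. Flip each attribute independently with probability $1/(1+e^{\epsilon/(n+1)})$, where $\epsilon\le1$. This noise is $\epsilon$-private. Debiasing the empirical second moments certifies $J^\star(\mathbb P)+\delta$ from a number of samples polynomial in $n/(\epsilon\delta)$. By Theorem 2, so does (6). The ambiguity set of [2] is the whole simplex for all $N\le2^{n+1}$.

## IV. Worst-Case Distributions

Let $\Lambda=\exp(\ell_N(\hat{\mathbb Q})-\varepsilon_N)$. Let $\Gamma(u)=(u_1\cdots u_N)^{1/N}$, which is concave on $\mathbb R_+^N$.

**Theorem 3.** *Problem (6) is equivalent to the convex program*
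$$\begin{cases}\displaystyle\min_{x\in\mathbb X,\ u\in\mathbb R_+^N,\ r\in\mathbb R}& r-\Lambda\,\Gamma(u),\\[2mm] \qquad\ \text{s.t.}&\displaystyle h(x,\xi)+\frac1N\sum_{i=1}^Nu_i\,\mathbb O(\xi_i'|\xi)\le r,\quad\forall\xi\in\Xi.\end{cases}\tag{7}$$
*If $|h|\le\bar h$, the multipliers may be restricted to $u_i\le2N\bar h/\big((1-e^{-\varepsilon_N})\max_\xi\mathbb O(\xi'_i|\xi)\big)$.*

*Proof.* For $z\in\mathbb R^N_+$, consider $\inf_{u\ge0}\{\frac1N\sum_iu_iz_i-\Lambda\Gamma(u)\}$. If $\Gamma(z)\ge\Lambda$, it equals $0$ by the inequality of arithmetic and geometric means. Otherwise it equals $-\infty$: take $u_i=c/(z_i+c')$ with $c'>0$ small and let $c\to\infty$. Setting $z_i=\mathbb Q'(\xi_i')$ gives
$$\max_{\mathbb Q\in\hat{\mathcal P}_N}J(x,\mathbb Q)=\max_{\mathbb Q\in\Delta(\Xi)}\inf_{u\ge0}\Big\{J(x,\mathbb Q)+\frac1N\sum_iu_i\mathbb Q'(\xi_i')-\Lambda\Gamma(u)\Big\}.$$
The simplex is compact, so the maximum and infimum can be exchanged [19]. The inner maximum is then attained at a point mass, which yields (7).

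For the bound on $u$, let $\bar u=\max_\xi\frac1N\sum_iu_i\mathbb O(\xi'_i|\xi)$. Then $\bar u\ge\frac1N\sum_iu_i\hat{\mathbb Q}'(\xi'_i)\ge e^{\varepsilon_N}\Lambda\Gamma(u)$. Every feasible point thus has objective at least $-\bar h+(1-e^{-\varepsilon_N})\bar u$, whereas $u=0$ achieves at most $\bar h$. ∎

**Remark IV.1 (Running Time).** The expression in (3) is nondecreasing for $s\ge\kappa N$, so $\varepsilon_N$ is found by a short search. Computing $\hat{\mathbb Q}$ is a concave maximization over the simplex. Make the usual assumptions that $\mathbb X$ has known inner and outer balls and a polynomial-time separation oracle, and that $h$ has a known bound and can be evaluated in polynomial time. The ellipsoid method [20] then solves (7) in time polynomial in the input size and the logarithm of the inverse tolerance. Every feasible point of (7) gives a valid certificate. Hence (6) is tractable, with the tolerance added to $\bar J$ in Theorem 2.

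## V. Hard Instances in Privacy-Preserving Regression

**Assumption V.1 (Learning Parity with Noise).** There is a constant $\eta\in(0,\frac12)$ with the following property. Let $\theta\in\mathbb F_2^\lambda$ be uniform. An oracle returns independent equations $(\phi,\langle\phi,\theta\rangle+e)$, where $\phi\in\mathbb F_2^\lambda$ is uniform and the bit $e$ independently equals $1$ with probability $\eta$. Every randomized algorithm running in time $2^{O(\sqrt\lambda)}$ outputs $\theta$ with probability tending to zero as $\lambda\to\infty$.

Hardness at this level is assumed in cryptography [21]. The fastest known algorithm takes time $2^{\Theta(\lambda/\log\lambda)}$ [22].

Let $\psi:[-1,1]\to\mathbb R$ be convex, nonincreasing and $L$-Lipschitz, with $\psi(0)-\psi(1)=1$. We consider programs of the form
$$\mathbb X=[-1,1]^n,\qquad h(x,\xi)=\psi(v(\xi)^\top x),\qquad\|v(\xi)\|_1=1,\tag{8}$$
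where the feature vectors $v(\xi)$ are listed in the input. The choice $\psi(z)=-z$ gives a linear program, and $\psi(z)=(1-z)^2$ gives least-squares regression. The hinge loss and the rescaled logistic loss also qualify. The decision $x=0$, which ignores the data, always costs at most $J^\star(\mathbb P)+1$.

**Theorem 4 (Price of Tractability).** *Fix $\psi$ as above and rational constants $\beta>0$, $0<\gamma<\min\{\beta,1\}$ and $0<\delta<1$. For infinitely many integers $Z$ there is a family $\mathcal F_Z$ of programs (8), each with $\epsilon$-private noise, such that*
$$n\le Z^\gamma,\qquad|\Xi|,|\Xi'|\le Z^{1+\gamma},\qquad\kappa\le(e^{\epsilon/2}-1)^2\le2Z^{1-\beta},$$
*with $\epsilon=\ln3$ if $\beta=1$, and such that the following hold.*

*(i) Every instance in $\mathcal F_Z$ has a method with $N_0=Z^{\beta+\gamma}$ samples that, for every $\mathbb P\in\Delta(\Xi)$, satisfies with probability at least $1-2^{-n}$*
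$$J(\hat x,\mathbb P)\le\hat J\le J^\star(\mathbb P)+\delta.$$

*(ii) Suppose that Assumption V.1 holds. For every tractable method using at most $Z^{1+\beta-\gamma}$ samples, there are instances in $\mathcal F_Z$ and distributions $\mathbb P$ for which the probability of*
$$J(\hat x,\mathbb P)\le J^\star(\mathbb P)+1-\delta$$
*tends to zero as $Z\to\infty$.*

On these instances, Theorem 2 needs $\tilde O(Z^{1+\beta+2\gamma})$ samples. Since $\gamma$ can be arbitrarily small, the two exponents match for every $\beta$. The cases $\beta<1$, $\beta=1$ and $\beta>1$ correspond to growing, fixed and vanishing privacy budgets.

The idea is that the noise reveals only parities of many coordinates of the feature vector. These suffice to evaluate any proposed decision. Finding a good decision, however, requires solving noisy parity equations.

*Proof.* All asymptotics refer to an integer parameter $t\to\infty$.

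**Step 1: Parameters.** Put $\zeta=\delta/5$ and $q=\lceil4/\gamma\rceil$, and fix a rational $\delta_0\in(0,\delta/(4L)]$. Lemma A.1 provides integer constants $\mu$ and $D\ge1/\delta_0$ with the following property. For $d=Dt$ and $m=16^{\mu t}$, one can sample sets $S_1,\dots,S_m\subseteq[d]$ and numbers $c_j$ with $c_j^2\le m$ that, with probability $1-o(1)$, satisfy:

- **(a)** $\big|\psi(0)+\frac1m\sum_jc_j\tau^{S_j}-\psi(\bar\tau)\big|\le\zeta$ for all $\tau\in\{\pm1\}^d$;
- **(b)** among any $q$ or fewer sets with distinct indices, each has at least $t$ elements that lie in none of the others.

Let $n=d2^t$ and $Z=2^{Kt}$. Choose the constant $K$ so that $K$, $\beta K$ and $\gamma K$ are even integers, and so that $m$, $n$ and $2^d$ are at most $Z^{\gamma/8}$ for large $t$. Set
$$B=\min\{Z^\beta,Z\},\qquad\rho=\tfrac12\sqrt{B/Z^\beta}\le\tfrac12.$$

**Step 2: The instances.** Index the decision variables as $x_{i,a}$ with $i\in[d]$ and $a\in\mathbb F_2^t$. Let $\Xi=[Z/m]\times\{\pm1\}^d$. Given an array of vectors $a_{l,i}\in\mathbb F_2^t$, for $l\in[Z/m]$ and $i\in[d]$, define
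$$v(l,\sigma)^\top x=\frac1d\sum_{i=1}^d\sigma_i\,x_{i,a_{l,i}}.$$

Call the $Z$ pairs $(l,j)\in[Z/m]\times[m]$ *cells*. Arrange them in $Z/B$ blocks of size $B$, and identify each cell with its block $k$ and position $p$. Let $H\in\{\pm1\}^{B\times B}$ be the Sylvester–Hadamard matrix, so that $H^\top H=BI$. Let $\Xi'=[Z/B]\times[B]\times\{\pm1\}$. On input $(l,\sigma)$, the noise acts as follows.

- With probability $1-\rho$, it outputs a uniform element of $\Xi'$.
- With probability $\rho$, it draws $j\in[m]$ and $r\in[B]$ independently and uniformly. It outputs $(k,r,H_{rp}\sigma^{S_j})$, where $(k,p)$ is the cell $(l,j)$.

The family $\mathcal F_Z$ consists of these instances, for all arrays and all choices of $(S_j,c_j)$ as in Step 1 that satisfy (a) and (b).

The size bounds follow from the choice of $K$. Every entry of $\mathbb O$ lies between $\frac{1-\rho}{2Z}$ and $\frac{1-\rho}{2Z}+\frac\rho B$, so the noise is $\epsilon$-private with $e^\epsilon=1+4\rho Z/B$. This equals $3$ when $\beta=1$. The inequality $(\sqrt{1+y}-1)^2\le\min\{y,y^2/4\}$ gives the bound $2Z^{1-\beta}$, using the first term if $\beta\le1$ and the second otherwise.

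**Step 3: Proof of (i).** For a vertex $x\in\{\pm1\}^n$, define a function on cells and a function on $\Xi'$ by
$$G_x(l,j)=c_j\prod_{i\in S_j}x_{i,a_{l,i}},\qquad g_x(k,r,b)=\frac b\rho\sum_{p=1}^BH_{rp}\,G_x(k,p).$$
The first branch of the noise contributes nothing to the mean of $g_x$. In both branches, $r$ is uniform given $k$. With $\tau_i=\sigma_ix_{i,a_{l,i}}$, orthogonality of $H$ gives
$$\mathbb E[g_x\mid\xi=(l,\sigma)]=\frac1m\sum_jc_j\tau^{S_j},\qquad\mathbb E[g_x^2]\le\frac{Bm}{\rho^2}=4mZ^\beta.$$
By (a), $\psi(0)+\mathbb E^{\mathbb P'}[g_x]$ is within $\zeta$ of $J(x,\mathbb P)$ for every $\mathbb P$.

Take $16n+1$ batches of $\lceil16mZ^\beta/\zeta^2\rceil$ samples each. For large $t$, this uses at most $Z^{\beta+\gamma}$ samples. Estimate $J(x,\mathbb P)$ by $\psi(0)$ plus the median of the batch means of $g_x$. By Chebyshev's inequality, each batch mean deviates by more than $\zeta$ with probability at most $\frac14$. By Hoeffding's inequality, the median does so with probability at most $e^{-2n}$. Hence all $2^n$ estimates are accurate to $2\zeta$ with probability at least $1-2^{-n}$.

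Let $\hat x$ be the vertex with the smallest estimate, and let $\hat J$ be that estimate plus $2\zeta$. Independent unbiased rounding of an optimal decision changes each $v(\xi)^\top x$ by at most $1/\sqrt d$ in mean absolute value. Some vertex therefore costs at most $J^\star(\mathbb P)+L/\sqrt d\le J^\star(\mathbb P)+\zeta$. Thus $J(\hat x,\mathbb P)\le\hat J\le J^\star(\mathbb P)+5\zeta$, which proves (i).

**Step 4: Planted distributions.** Let $\lambda=t^2$. Identify $\mathbb F_2^t$ with the field of $2^t$ elements, and $\theta\in\mathbb F_2^\lambda$ with a polynomial of degree less than $t$ over this field. Let $\theta_1,\dots,\theta_d\in\mathbb F_2^t$ be its values at $d$ fixed distinct points. By interpolation,
$$\theta\mapsto(\theta_i)_{i\in I}\ \text{ is an $\mathbb F_2$-linear bijection whenever }|I|=t.\tag{9}$$
Let $\mathbb P_\theta$ draw $l$ uniformly and set $\sigma_i=(-1)^{\langle a_{l,i},\theta_i\rangle}$. The decision $x_{i,a}=(-1)^{\langle a,\theta_i\rangle}$ shows that $J^\star(\mathbb P_\theta)=\psi(1)$.

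For a cell $z=(l,j)$, let $\phi_z\in\mathbb F_2^\lambda$ represent the linear form $\theta\mapsto\sum_{i\in S_j}\langle a_{l,i},\theta_i\rangle$, and let $y_z=(-1)^{\langle\phi_z,\theta\rangle}$. Under $\mathbb P'_\theta$,
$$(k,r)\text{ is uniform},\qquad\mathbb E[b\mid k,r]=w_{k,r}:=\frac\rho B\sum_{p}H_{rp}\,y_{k,p}.\tag{10}$$

Fix a tractable method. Draw $(S_j,c_j)$ by Lemma A.1, conditioned on (a) and (b), which can be checked in time $2^{O(t)}$. Draw the array and $\theta$ independently and uniformly. Let $\pi_t$ be the probability that the method, given samples from $\mathbb P'_\theta$, returns a decision with
$$J(\hat x,\mathbb P_\theta)\le J^\star(\mathbb P_\theta)+1-\delta=\psi(0)-\delta.\tag{11}$$
It suffices to prove that $\pi_t\to0$. We do so by recovering $\theta$ from the oracle in Assumption V.1, in time $2^{O(t)}$ and with probability at least $\pi_t-o(1)$.

**Step 5: Generating the instance and the data from the oracle.** Lemma A.2 gives a simulator for $Z^{1+\beta-\gamma}$ samples from (10). Without seeing $y$, it marks each cell independently with probability $O(tZ^{-\gamma/2})$. For each marked cell $z$, it needs one copy of $y_z$ that is flipped with probability $\eta$.

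The probability that some $l$ has more than $q$ marked cells is at most
$$Z\big(m\cdot O(tZ^{-\gamma/2})\big)^{q+1}\le Z^{1-\gamma(q+1)/4}=o(1).$$
We abort in that case. Otherwise, use (b) to choose, for each marked cell $z=(l,j)$, a set $I_z\subseteq S_j$ of size $t$ that avoids $S_{j'}$ for every other marked cell $(l,j')$. Call the entries $(a_{l,i})_{i\in I_z}$ *reserved* for $z$. Among the marked cells, they affect only $\phi_z$.

Draw all unreserved entries uniformly. Given these, the map from the entries reserved for $z$ to $\phi_z$ is an affine bijection, because its linear part is the transpose of (9). For each marked $z$, request an equation $(\phi,\langle\phi,\theta\rangle+e)$ and solve for the reserved entries that make $\phi_z=\phi$. Pass the sign $(-1)^{\langle\phi,\theta\rangle+e}=(-1)^ey_z$ to the simulator.

The vectors $\phi$ are independent and uniform. Hence, given $\theta$ and the randomness used for marking, the array is uniform and independent of the errors $e$. Apart from the abort, this is the same experiment as drawing the array first and then running the simulator on independently flipped copies of the $y_z$. By Lemma A.2, the joint law of $\theta$, the instance and the data is within $o(1)$ in total variation of the law in Step 4. Running the method therefore gives (11) with probability at least $\pi_t-o(1)$.

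**Step 6: Recovering $\theta$.** Suppose that (11) holds. By Jensen's inequality, $\psi(\mathbb E^{\mathbb P_\theta}[v(\xi)^\top\hat x])\le\psi(0)-\delta$. Since $\psi$ is nonincreasing and $L$-Lipschitz,
$$\frac1d\sum_{i=1}^d\frac mZ\sum_{l=1}^{Z/m}\hat x_{i,a_{l,i}}(-1)^{\langle a_{l,i},\theta_i\rangle}\ge\frac\delta L\ge4\delta_0.$$
For each $i$, the expected $\ell_1$ distance between the empirical distribution of $(a_{l,i})_l$ and the uniform distribution is at most $\sqrt{2^tm/Z}=o(1)$. With probability $1-o(1)$, the average of these distances over $i$ is at most $2\delta_0$. On this event,
$$\frac1d\sum_iF_i(\theta_i)\ge2\delta_0,\qquad\text{where}\quad F_i(u)=2^{-t}\sum_{a\in\mathbb F_2^t}\hat x_{i,a}(-1)^{\langle a,u\rangle}.$$
Since $F_i\le1$, at least $\delta_0d\ge t$ indices $i$ have $F_i(\theta_i)\ge\delta_0$.

By Parseval's identity, each list $\{u:F_i(u)\ge\delta_0\}$ has at most $\delta_0^{-2}$ elements. Enumerate all sets $I\subseteq[d]$ of size $t$ and all choices from the corresponding lists, and interpolate using (9). This gives at most $2^d\delta_0^{-2t}=2^{O(t)}$ candidates, one of which is $\theta$.

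Finally, request $t^2$ new equations and output the candidate that satisfies the most. The secret satisfies each equation with probability $1-\eta$, and any other candidate does so with probability $\frac12$. By Hoeffding's inequality, this step fails with probability at most $2^{O(t)}e^{-\Omega(t^2)}=o(1)$.

The total running time is polynomial in $Z$, hence $2^{O(\sqrt\lambda)}$. Assumption V.1 forces $\pi_t\to0$, which proves (ii). ∎

**Corollary V.1.** *Suppose that Assumption V.1 holds, and fix $c\in(0,1)$ and $C>0$. Consider the least-squares programs (8) for which some $\frac14$-valid method with $N_0$ samples certifies $J^\star(\mathbb P)+\frac13$ with probability at least $\frac34$ at every $\mathbb P$. No tractable method achieves $J(\hat x,\mathbb P)\le J^\star(\mathbb P)+\frac23$ with probability at least $\frac12$, on all these programs and at every $\mathbb P$, from either*

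1. *$N_0^{2-c}(n\ln|\Xi|)^C$ samples, for all $(\ln 3)$-private noise distributions; or*
2. *$|\Xi|^{1-c}(nN_0)^C$ samples, for all noise distributions.*

*Proof.* Apply Theorem 4 with $\psi(z)=(1-z)^2$ and $\delta=\frac13$. For the first case take $\beta=1$, so that the sample size is at most $Z^{(1+\gamma)(2-c)+C\gamma+o(1)}$. For the second take $\beta=2\gamma$, so that it is at most $Z^{(1+\gamma)(1-c)+4C\gamma}$. Both are below $Z^{1+\beta-\gamma}$ when $\gamma$ is small and $Z$ is large. ∎

The second case shows that, under the assumption, a tractable method for general noise cannot avoid the nearly linear dependence on $|\Xi|$ found in [2].

**Remark V.1 (Unique Deconvolution).** The noise in Theorem 4 can be made invertible. With probability $Z^{-2-\beta}$, let it instead report an $\epsilon$-private randomized response of $\xi$, written in $|\Xi|$ new symbols. Then $\mathbb Q\mapsto\mathbb Q'$ is injective, and the privacy budget is unchanged. For (i), set $g_x=0$ on the new symbols, rescale it, and double the batch size. For (ii), a new symbol appears in the data with probability at most $1/Z$.

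**Remark V.2 (Scope).** With noiseless data, stochastic gradient descent solves (8) to accuracy $\delta$ from $O(L^2n/\delta^2)$ samples, so the difficulty comes from the noise. Theorem 4 concerns a purpose-built noise distribution and a fixed accuracy $\delta$. It does not say that every privacy mechanism has such a gap.

## VI. Conclusions and Future Work

For convex stochastic programs with finite alphabets and known noise, one tractable likelihood-based formulation matches every valid method with the sample size (1). If parity with noise is subexponentially hard, no tractable method improves this by a polynomial factor in the worst case, even for linear costs. It remains open whether the gap occurs for commonly used noise, such as the exponential mechanism in [2]. Extending the results to continuous uncertainties is also open.

## Appendix: Useful Lemmas

**Lemma A.1.** *Fix a continuous $\psi:[-1,1]\to\mathbb R$, a number $\zeta>0$ and an integer $q\ge1$. There are integers $\mu$ and $D_0$ such that the following holds for every fixed integer $D\ge D_0$ and all large $t$. With $d=Dt$ and $m=16^{\mu t}$, one can sample in time $2^{O(t)}$ sets $S_1,\dots,S_m\subseteq[d]$ and numbers $c_j$ with $c_j^2\le m$ that satisfy (a) and (b) of Section V with probability $1-o(1)$.*

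*Proof.* We first approximate $\psi-\psi(0)$ by a polynomial with no terms of low degree. By the Weierstrass theorem, there is a nonzero rational polynomial $f_0$ with $|\psi(z)-\psi(0)-zf_0(z)|\le\zeta/3$ on $[-1,1]$. Let $C_0$ be the sum of the absolute values of its coefficients. Choose $\mu\ge2$ with $C_0\sqrt{2/\mu}\le\zeta/3$, put $M=\mu t$, and define
$$f(z)=zf_0(z)\sum_{k=2t}^M\binom Mkz^{2k}(1-z^2)^{M-k}=:\sum_k\hat f_kz^k.$$
For large $t$, all its terms have degree between $4t+1$ and $3M$. Moreover, $A:=\sum_k|\hat f_k|\le C_03^M$.

For $y\in[0,1]$, the identity $\binom Mk=\frac{k+1}{M+1}\binom{M+1}{k+1}$ gives
$$y\Pr\{\mathrm{Bin}(M,y)<2t\}\le\frac{2t}{M+1}\le\frac2\mu.$$
Consequently, on $[-1,1]$,
$$|f(z)-zf_0(z)|\le C_0|z|\Pr\{\mathrm{Bin}(M,z^2)<2t\}\le C_0\sqrt{2/\mu}\le\zeta/3.$$

Independently for each $j$, draw a degree $k$ with probability $|\hat f_k|/A$, and then a sequence of $k$ independent uniform elements of $[d]$. Let $S_j$ be the set of elements that occur an odd number of times, and let $c_j=A\operatorname{sign}(\hat f_k)$. Then $c_j^2\le C_0^29^M\le m$ for large $t$, and $\mathbb E[c_j\tau^{S_j}]=f(\bar\tau)$. By Hoeffding's inequality, (a) fails with probability at most $2^{d+1}\exp(-m\zeta^2/(18A^2))$. This is $o(1)$, since $m/A^2\ge(16/9)^M/C_0^2$.

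For (b), fix $q$ distinct indices in some order and condition on their degrees. Reveal the sequences entry by entry. Call an entry of the last sequence *repeated* if its value has already appeared in any of the $q$ sequences. Given the past, this has probability at most $3qM/d=3q\mu/D$. Hence $t$ or more entries are repeated with probability at most $2^{3M}(3q\mu/D)^t$.

Otherwise, the last sequence contains more than $3t$ new values, and fewer than $t$ of them occur again. The remaining ones lie in the last set and in none of the others. A union bound over the at most $m^q=2^{4qM}$ ordered choices bounds the failure probability by $2^{-t}$ when $D\ge D_0:=6q\mu\,2^{(4q+3)\mu}$. The claim for fewer than $q$ sets follows by adding indices. ∎

**Lemma A.2.** *Use the parameters of Section V, and let $N=Z^{1+\beta-\gamma}$. There is a randomized procedure, running in time polynomial in $Z$, that works as follows for every $y\in\{\pm1\}^Z$. Without seeing $y$, it marks each cell independently with probability $O(tZ^{-\gamma/2})$. It then receives $y_z$ for each marked $z$, independently flipped with probability $\eta$. Its output is within $o(1)$ in total variation of $N$ independent samples from (10), uniformly in $y$.*

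*Proof.* Put $\nu=tZ^{-\gamma/2}/\sqrt2$ and $T=2Z^{\beta-\gamma}$. Below, $g,g_1,g_2,\dots$ denote fresh standard Gaussian variables.

We first generate independent $Y_z\sim\mathcal N(\nu y_z,1)$. The magnitude of such a variable is distributed as $|\nu+g|$, whatever $y_z$ is. Given the magnitude $R$, its sign has mean $y_z\tanh(\nu R)$. Draw the magnitude $R_z$, and mark $z$ with probability $\min\{1,\tanh(\nu R_z)/(1-2\eta)\}$. The overall marking probability is $O(\nu)$. Give $Y_z$ the received sign if $z$ is marked, and a fair sign otherwise. A received sign has mean $(1-2\eta)y_z$, so the conditional law is exact unless $\nu R_z>1-2\eta$. That exception has probability $e^{-\Omega(\nu^{-2})}=o(1/Z)$ per cell. We may therefore treat the $Y_z$ as exact.

Next, let $W_{k,r}=B^{-1/2}\sum_pH_{rp}Y_{k,p}$. The matrix $B^{-1/2}H$ is orthogonal, so these are independent Gaussian variables with unit variance. Their means are
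$$\nu\sqrt B\,w_{k,r}/\rho=t\sqrt T\,w_{k,r}.$$
For each $(k,r)$, form
$$W^{(j)}_{k,r}=\frac{W_{k,r}}{\sqrt T}+g_j-\frac1T\sum_{i=1}^Tg_i,\qquad j\in[T].$$
Their covariance matrix is the identity, so they are independent with law $\mathcal N(tw_{k,r},1)$.

From each $W^{(j)}_{k,r}$, draw a sign whose conditional mean is $W^{(j)}_{k,r}/t$ clipped to $[-1,1]$. Since $|w_{k,r}|\le\frac12$, the mean of this sign differs from $w_{k,r}$ by at most $\mathbb E(|g|/t-\frac12)_+\le e^{-t^2/8}$. The total error over all signs is at most $ZTe^{-t^2/8}=o(1)$.

Finally, draw $N$ independent uniform pairs $(k,r)$, and attach to each the next unused sign of that pair. Each pair is drawn $T/2$ times on average. By the Chernoff bound, some pair runs out of signs with probability at most $Ze^{-T/6}=o(1)$. Carrying out these computations with polynomially many bits of precision changes the output law by $o(1)$. ∎
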